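\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title{Exact Small-Signal Frequency Stability Certificates for
Heterogeneous Buses and Dynamic Lines with Nonuniform $R/X$ Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

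\begin{abstract}
Saba and Gro\ss{} gave sufficient conditions for frequency stability
of heterogeneous buses coupled by dynamic lines that share one $R/X$
ratio. This work allows each line its own ratio and obtains bus-level
conditions that are necessary and sufficient for stability of a whole
class of networks. The class contains every connected network whose
ratios lie in a given interval and whose coupling strength obeys a
given bound. As in their model, the lines are series $RL$ branches
linearized at zero power flow, and generating buses hold their voltage
magnitude. We show that every nonzero unstable mode in the class
already occurs in a two-bus system, and we compute the exact
worst-case disturbance gain. The conditions cover synchronous
condensers and involve neither the algebraic connectivity nor the
aggregate dynamics. We then add voltage magnitude dynamics, allowing
frequency and voltage control to be placed at different buses. Away
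from the origin and the device poles, the possible modes of this
larger class are exactly those of four-bus rings. This gives an exact
test for such modes when the ratio is uniform, and shows that the
larger class always contains an unstable system when it is not.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ower} systems increasingly combine synchronous
machines with converters whose controls differ between vendors and are
fast enough to interact with the circuit dynamics of the lines. A grid
code for such a system needs stability conditions that each unit can
check without a model of the network. These conditions should remain
valid when lines and transformers have different resistance-reactance
($R/X$) ratios. They should also reject a set of units only if some
network covered by the code makes those units unstable.

One group of results models each bus by a scalar transfer function
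from power to frequency. Convex hull and half-plane tests for
heterogeneous networks go back to Lestas and Vinnicombe~\cite{lv} and,
for frequency control, to Pates and Mallada~\cite{pm}. Line dynamics
are added in~\cite{gross,bui}. Saba and Gro\ss~\cite{sg} further admit
marginally stable units, such as synchronous condensers, by combining
a half-plane test with a system-level slow coherence condition based
on~\cite{min}. The certificates in~\cite{bui,sg} are sufficient
conditions and assume a uniform $R/X$ ratio. Nonuniform ratios,
robustness margins, and voltage dynamics are left open in~\cite{sg}.

A second group includes voltage dynamics
(see~\cite{vor17,haberle} and the overview~\cite{huang}). Vorobev
\emph{et al.}~\cite{vor26} certify all topologies with $R/X$ ratios in
an interval through a common $2\times2$ multiplier, which can be
sought by semidefinite programming~\cite{gor26}. Hallinan and
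Lestas~\cite{hl} treat heterogeneous lines with integral quadratic
constraints. These works allow more general device models than we do.
Their conditions are sufficient, so a failed test does not show that
any network is unstable.

Fewer results address necessity. The exact criterion in~\cite{bacic}
concerns a given lossless network with static lines. For
droop-controlled inverters and a uniform ratio, Gorbunov
\emph{et al.}~\cite{gor21} reduce the stability boundary to that of a
two-bus equivalent, and they support an extension to nonuniform ratios
by a local stationarity argument. Peng and Liu~\cite{peng} observe
that the best certificate based on limited information is the worst
case over all systems consistent with that information.

In this work, we determine that worst case for the model of~\cite{sg}
without its uniform $R/X$ assumption. The available information is a
finite list of normalized bus dynamics, an interval of ratios, and an
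upper bound on the Kron-reduced Laplacian. All results concern series
$RL$ lines linearized at zero power flow. In the first three
contributions, generating buses have constant voltage magnitude.
\begin{enumerate}
\item We give bus-level conditions that hold if and only if every
system consistent with this information is frequency stable
(Theorem~\ref{thm:main}). If they fail, a two-bus system is not
frequency stable. Passive buses may hold their voltage magnitude, as
in~\cite{sg}, or let it float.
\item We compute the exact worst-case disturbance gain over these
systems (Theorem~\ref{thm:gain}). We also extend the network-specific
slow coherence test of~\cite{sg}, with a weighted average of the bus
dynamics, to nonuniform ratios (Theorem~\ref{thm:slow}).
\item We show that testing each uniform ratio separately is exact below
an explicit frequency, and that it can miss an instability when the
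ratios differ by more than a factor of three
(Proposition~\ref{prop:uniform}).
\item For voltage dynamics placed independently of the frequency
dynamics, we determine all possible modes away from the origin and the
device poles (Theorem~\ref{thm:volt}).
\end{enumerate}

Section~\ref{sec:model} presents the model, and Sec.~\ref{sec:red}
reduces an arbitrary network to one equivalent line.
Section~\ref{sec:stab} develops the stability criteria, which
Sec.~\ref{sec:app} applies to droop control and damper windings.
Section~\ref{sec:volt} treats voltage dynamics. All lemmas are proved
in the appendix.

\section{Power System Model}\label{sec:model}
This section introduces the line model, the bus models, and the class
of systems to be certified. We write $\Cp$ for the closed right
half-plane, $x^*$ for the conjugate (transpose), $\one$ for the vector
of ones, and $\conv$ for the convex hull.

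\subsection{Line Model}
The network is a finite connected graph with buses $\cN_{\rm tot}$.
Parallel lines are allowed. Each line $e$ has per-unit inductance
$\ell_e>0$ and $R/X$ ratio $\rho_e\in[\rho_1,\rho_2]$, where
$0<\rho_1\le\rho_2$ are fixed. With nominal frequency $\omega_0$, define
\[
z_\rho(s)\coloneqq s/\omega_0+\rho,\qquad
m_\rho(s)\coloneqq 1+z_\rho(s)^2 .
\]
We linearize at unit voltage magnitudes and equal angles. Let
$\theta_n$ and $v_n$ be the angle and magnitude deviations at bus $n$.
For a line $e$ oriented from $n$ to $k$, let $p_e$ and $q_e$ be its
active and reactive power flows, and write $x_e\coloneqq x_n-x_k$ for
any bus quantity $x$. The $dq$ current of the line is $(p_e,-q_e)$ to
first order, so its $RL$ dynamics are
\begin{equation}\label{eq:line}
\theta_e=\ell_e(p_e-z_{\rho_e}q_e),\qquad
v_e=\ell_e(q_e+z_{\rho_e}p_e).
\end{equation}
Eliminating $q_e$ gives
\begin{equation}\label{eq:line2}
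\theta_e=\ell_e m_{\rho_e}p_e-z_{\rho_e}v_e .
\end{equation}
For $v_e=0$ this is the line model of~\cite{sg}, whose transfer
function $\mu$ equals $1/m_\rho$. Let $p_n$ and $q_n$ be the net flows
from bus $n$ into the lines. Summation by parts gives Tellegen's
identity: for $f\in\{p,q\}$ and any bus quantity $x$,
\begin{equation}\label{eq:tel}
\sum\nolimits_e f_e^*x_e=\sum\nolimits_{n\in\cN_{\rm tot}}f_n^*x_n .
\end{equation}

\subsection{Bus Models}
The \emph{active} buses form a set $\cN$ with $|\cN|\ge2$. Their
frequencies $\omega_n=s\theta_n$ respond to disturbances $d_n$ through
\begin{equation}\label{eq:active}
\omega_n=-g_n(s)(p_n+d_n),\qquad v_n=0,
\end{equation}
where $g_n$ is real, rational, and proper. Every other bus is
\emph{passive} and satisfies
\begin{equation}\label{eq:passive}
p_n=0,\qquad q_n=-\kappa_nv_n,\qquad \kappa_n\in[0,\infty].
\end{equation}
The value $\kappa_n=0$ describes a plain junction of lines. The value
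$\kappa_n=\infty$ stands for $v_n=0$, and we call such a bus
\emph{regulated}. In~\cite{sg} all magnitudes are constant, so every
passive bus is regulated.

\subsection{Admissible Systems}
Let $L$ be the Laplacian with weights $1/\ell_e$, Kron-reduced to
$\cN$. Equivalently, for $x\in\C^{\cN}$,
\begin{equation}\label{eq:kron}
x^*Lx=\min\sum\nolimits_e|x_e|^2/\ell_e ,
\end{equation}
where the minimum is over all extensions of $x$ to $\cN_{\rm tot}$.
Fix a finite nonempty set $\cG$ of real rational proper functions,
which we call \emph{bus types}.

\begin{definition}[\textbf{Admissible system}]\label{def:adm}
A system \eqref{eq:line}, \eqref{eq:active}, \eqref{eq:passive},
together with a matrix $\Gamma=\diag\{\gamma_n\}_{n\in\cN}\succ0$, is
admissible if $L\preceq\Gamma$ and
$g_n'\coloneqq\gamma_ng_n\in\cG$ for all $n\in\cN$.
\end{definition}

The normalization $\gamma_n=2L_{nn}$ of~\cite{pm,sg} satisfies
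$L\preceq\Gamma$ by diagonal dominance. Another choice is available
when each active bus is attached to a passive bus by a single branch,
such as a step-up transformer, of inductance $\ell_n$. Extending $x$
by zero in~\eqref{eq:kron} shows that any $\gamma_n\ge1/\ell_n$ works.
In this case $g_n'$ depends only on the unit and its own transformer.

\section{Reduction to an Equivalent Line}\label{sec:red}
For a uniform ratio, the network dynamics factor into a scalar times
$L$. For nonuniform ratios they do not, and Kron reduction generally
does not return a network of $RL$ lines (see~\cite{singh}). This
section shows that a scalar description nevertheless holds for each
individual motion.

\subsection{Equivalent Line}
Define the set of polynomials
$\cM\coloneqq\conv\{m_\rho:\rho\in[\rho_1,\rho_2]\}$. Averaging $m_r$
over a distribution of $r$ with mean $\rho$ and variance $u$ gives
$m_\rho+u$. Averaging $(r-\rho_1)(\rho_2-r)\ge0$ gives the
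Bhatia--Davis bound $u\le(\rho-\rho_1)(\rho_2-\rho)$. For
$\rho>\rho_1$, each such $u$ is attained by a distribution on the two
points $\rho_1$ and $\rho+u/(\rho-\rho_1)$. Hence
\begin{equation}\label{eq:M}
\cM=\{m_\rho+u:\ 0\le u\le(\rho-\rho_1)(\rho_2-\rho)\},
\end{equation}
and every $m\in\cM$ is a convex combination of two of the $m_\rho$.
The zeros of $m_\rho+u$ are $\omega_0(-\rho\pm j\sqrt{1+u})$. They lie
outside
\[
\Omega\coloneqq\{s\in\C:\Re s>-\rho_1\omega_0\}.
\]

\begin{lemma}\label{lem:line}
Let $s\in\C$, and let $(\theta,v,p,q)$ satisfy \eqref{eq:line} and
\eqref{eq:passive} with $v_n=0$ on $\cN$. Set
$E\coloneqq\sum_e\ell_e|p_e|^2$. If $L\preceq\Gamma$, then
\begin{align}
\sum\nolimits_{n\in\cN}|p_n|^2/\gamma_n&\le E,\label{eq:thomson}\\
\sum\nolimits_{n\in\cN}p_n^*\theta_n&=E\,m(s)
\quad\text{for some }m\in\cM,\label{eq:energy}\\
\sum\nolimits_e|v_e|^2/\ell_e&\le E(\rho_2-\rho_1)^2/4.\label{eq:vbound}
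\end{align}
\end{lemma}

Thus the network acts on each motion like one line with an intermediate
ratio, whose resonance is raised by the factor $\sqrt{1+u}$. For the
range $[0.0304,0.2294]$ in the case study of~\cite{sg}, this shift is
below $0.5\%$.

\subsection{Closed-Loop Modes}
Write $g_n=a_n/b_n$ with coprime polynomials, and let
$A=\diag\{a_n\}$ and $B=\diag\{b_n\}$.

\begin{lemma}\label{lem:N}
For $s\in\Omega$, the angles $\theta\in\C^{\cN}$ of the active buses
determine all network variables. The resulting map $p=N(s)\theta$ is
rational, strictly proper, and analytic on $\Omega$, with kernel
spanned by $\one$. The function
$\Delta(s)\coloneqq s^{-1}\det(sB+AN)$ is analytic on $\Omega$, and
for some $c_0\ne0$,
\begin{equation}\label{eq:D0}
\Delta(0)=c_0\sum\nolimits_{n}b_n(0)\prod\nolimits_{k\ne n}a_k(0).
\end{equation}
\end{lemma}

We call the zeros of $\Delta$ in $\Omega$ the \emph{modes} of the
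system. A point $s\ne0$ of $\Omega$ is a mode exactly when the
equations with $d=0$ have a solution with $\theta\ne0$. With
$G=\diag\{g_n\}$, we have
$\Delta=s^{|\cN|-1}\prod_nb_n\det(I+GN/s)$. The only pole of $N/s$ in
$\Omega$ is the origin, with McMillan degree $|\cN|-1$. The modes are
therefore the eigenvalues in $\Omega$ of the feedback interconnection
of minimal realizations of $G$ and $N/s$.

\begin{definition}[\textbf{Frequency stability}]
A system is frequency stable if it has no mode in $\Cp$, except that a
mode at the origin is allowed when every $g_n$ has a pole there.
\end{definition}

The exception concerns systems with no steady-state droop at all, such
as a network of condensers only. For every other system, frequency
stability is internal stability.

\subsection{Two-Bus Systems}
Take $m=\tau m_{\rho'}+(1-\tau)m_{\rho''}\in\cM$, types
$g^{(1)},g^{(2)}\in\cG$, which may coincide, and weights
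\begin{equation}\label{eq:t}
t_1,t_2>0,\qquad t_1+t_2\le1 .
\end{equation}
Join two active buses through a regulated bus by lines with
$(\ell,\rho)=(\tau,\rho')$ and $(1-\tau,\rho'')$. If
$\tau\in\{0,1\}$, use a single line. Set $g_i=t_ig^{(i)}$ and
$\gamma_i=1/t_i$. We call this a \emph{two-bus system}. It is
admissible because $|x_1-x_2|^2\le|x_1|^2/t_1+|x_2|^2/t_2$. It
satisfies $\theta_1-\theta_2=mp_1=-mp_2$, and hence
\begin{equation}\label{eq:two}
\Delta=b_1b_2\big(sm+t_1g^{(1)}+t_2g^{(2)}\big)/m .
\end{equation}

Two buses will suffice because of the following planar fact.
\begin{itemize}
\item[(P)] If $X\subset\C$ is compact and
$0\ne x\in\conv(\{0\}\cup X)$, then $x=t_1x_1+t_2x_2$ for some
$x_1,x_2\in X$ and weights as in~\eqref{eq:t}.
\end{itemize}
Indeed, the largest positive multiple of $x$ in the hull is a boundary
point, so it is a convex combination of two points of $\{0\}\cup X$.
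By maximality, $0$ has no weight. If only one point is used, we list
it twice.

Let $\hat\cG\coloneqq\conv(\{0\}\cup\cG)$.

\begin{lemma}\label{lem:locus}
For $s\in\Omega\setminus\{0\}$, the following are equivalent:
\begin{enumerate}
\item $s$ is a mode of an admissible system;
\item $s$ is a mode of a two-bus system;
\item $s$ is a pole of some $g\in\cG$, or $s\,m(s)+\hat g(s)=0$ for
some $m\in\cM$ and $\hat g\in\hat\cG$.
\end{enumerate}
\end{lemma}

Since $\Omega$ extends into the left half-plane, this lemma describes
the poorly damped modes as well as the unstable ones.

\section{Stability Analysis}\label{sec:stab}
Section~\ref{sec:crit} states the bus-level conditions and the main
result. Section~\ref{sec:gain} computes the worst-case gain.
Sections~\ref{sec:slow} and~\ref{sec:uni} relate the conditions to slow
coherence and to tests that use a uniform ratio.

\subsection{Stability Criteria}\label{sec:crit}
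The first condition concerns each bus type on its own.

\begin{condition}[\textbf{Stable restoring response}]\label{c:1}
For every $g\in\cG$:
\begin{enumerate}
\item $g$ has no pole in $\Cp\setminus\{0\}$;
\item either $0<g(0)<\infty$, or $g$ has a simple pole at the origin
with positive residue and $\Re[g(j\omega)/m_{\rho_1}(j\omega)]>0$ for
all sufficiently small $\omega>0$.
\end{enumerate}
\end{condition}

The second alternative covers marginally stable units. For a condenser
with damper windings, modeled in~\cite{sg} as a positive multiple of
$(1+\xi s)/s$, it reads $\xi\omega_0>2\rho_1/(1+\rho_1^2)$.

\begin{condition}[\textbf{Interoperability}]\label{c:2}
For every $s=j\omega$ with $\omega>0$, there is $\phi\in\R$ such that
\begin{equation}\label{eq:half}
\Re\Big\{e^{j\phi}\Big(m_\rho(s)+k\,\frac{g(s)}{s}\Big)\Big\}>0
\end{equation}
for all $g\in\cG$, $\rho\in[\rho_1,\rho_2]$, and $k\in\{0,1\}$.
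\end{condition}

The angle need not depend continuously on $\omega$. Once an operator
has published $\phi(\omega)$, each unit can check~\eqref{eq:half} from
its own frequency response by minimizing a quadratic in $\rho$. By
separation of a compact convex set from the origin, a suitable $\phi$
exists at $s$ if and only if
\begin{equation}\label{eq:excl}
s\,m(s)+\hat g(s)\ne0\quad\text{for all }m\in\cM,\ \hat g\in\hat\cG .
\end{equation}
Because $\hat\cG$ is closed under scaling by $[0,1]$, \eqref{eq:excl}
says that $\hat g/(sm)$ avoids $(-\infty,-1]$ at $s$. The next lemma
is the form of the Nyquist criterion that we need.

\begin{lemma}\label{lem:nyq}
Let $f$ be real, rational, and strictly proper, with no pole in
$\Cp\setminus\{0\}$. Suppose that $f(s)\sim Cs^{-k}$ as $s\to0$, with
$C\ne0$ and $k\ge1$, and that $f(j\omega)\notin(-\infty,-1]$ for all
$\omega>0$. Then $1+f$ has no zero in $\Cp$ if and only if $C>0$,
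$k\le2$, and $\Im f(j\omega)<0$ for all sufficiently small $\omega>0$.
\end{lemma}

\begin{theorem}[\textbf{Exact frequency stability criterion}]
\label{thm:main}
For a finite set $\cG$ of bus types and $0<\rho_1\le\rho_2$, the
following are equivalent:
\begin{enumerate}
\item[(a)] every admissible system is frequency stable;
\item[(b)] every two-bus system is frequency stable;
\item[(c)] Conditions~\ref{c:1} and~\ref{c:2} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Two-bus systems are admissible, so (a) implies (b).

Assume (b). By Lemma~\ref{lem:locus}, no type has a pole in
$\Cp\setminus\{0\}$, and \eqref{eq:excl} holds on that set. This gives
Conditions~\ref{c:1}.1 and~\ref{c:2}. If some type had $g(0)=0$, two
buses of that type would have $\Delta(0)=0$ by~\eqref{eq:D0}, contrary
to (b). Hence $f=g/(sm_{\rho_1})$ has a pole at the origin. It
satisfies the hypotheses of Lemma~\ref{lem:nyq}, and $1+f$ has no zero
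in $\Cp$. Since
$\Im f(j\omega)=-\Re[g(j\omega)/m_{\rho_1}(j\omega)]/\omega$, the lemma
gives Condition~\ref{c:1}.2.

Assume (c). We first claim that, for all $g\in\cG$ and $m\in\cM$,
\begin{equation}\label{eq:sign}
\Im\frac{g(j\omega)}{j\omega\,m(j\omega)}<0
\quad\text{for all small }\omega>0 .
\end{equation}
This is clear if $0<g(0)<\infty$. If $g$ has residue $r>0$ at the
origin, the quotient equals $-r(1+O(\omega))/(\omega^2m(0))$, uniformly
on the compact set $\cM$. For small $\omega$ its real part is below
$-1$, so by~\eqref{eq:excl} it is not real for any $m$. Since $\cM$ is
connected, its imaginary part has the same sign as for $m=m_{\rho_1}$.
That sign is negative by Condition~\ref{c:1}.2.

Suppose now that an admissible system has a mode in
$\Cp\setminus\{0\}$. By Lemma~\ref{lem:locus} and
Condition~\ref{c:1}.1, the mode is a zero of $1+f$, where
$f=\hat g/(sm)$ and $\hat g\in\hat\cG$ is nonzero. By
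Condition~\ref{c:1}.2, $f\sim Cs^{-k}$ with $C>0$ and $k\in\{1,2\}$.
Together with \eqref{eq:excl} and \eqref{eq:sign}, this contradicts
Lemma~\ref{lem:nyq}.

Finally, all $a_n(0)$ are nonzero, so \eqref{eq:D0} is a nonzero
multiple of $\sum_n1/g_n(0)$. The terms are nonnegative, and the sum
is positive unless every $g_n$ has a pole at the origin.
\end{proof}

For $\rho_1=\rho_2$, the half-plane inequality
of~\cite[Condition~2]{sg}, with its angle $\alpha\in(0,\pi/2]$,
implies~\eqref{eq:half} with
$e^{j\phi}=e^{j(\pi/2-\alpha)}\mu/|\mu|$. Theorem~\ref{thm:main} uses
neither the synchronous dynamics nor the algebraic connectivity that
enter~\cite[Condition~1]{sg}. The only system-level requirement for
internal stability is one bus with a finite steady-state gain.
Statement (b) also shows that interoperability is a pairwise property:
a set of types passes the test if each pair of them does.

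\subsection{Worst-Case Disturbance Gain}\label{sec:gain}
Let $G'=\diag\{g_n'\}$ and $N'=\Gamma^{-1/2}N\Gamma^{-1/2}$. The
normalized closed loop $H\coloneqq(I+G'N'/s)^{-1}G'$ maps
$-\Gamma^{-1/2}d$ to the vector of scaled frequencies
$\gamma_n^{1/2}\omega_n$. We measure it in the spectral norm.

\begin{theorem}[\textbf{Exact worst-case gain}]\label{thm:gain}
Let Conditions~\ref{c:1} and~\ref{c:2} hold. Let $\omega>0$ be such
that no type vanishes at $j\omega$, set
$y_g\coloneqq j\omega/g(j\omega)$, and define
\[
\varepsilon\coloneqq\sup_c\ \min_{g\in\cG}\big(|c+y_g|-|c|\big),
\]
where $c\in\C$ ranges over the numbers with
$\Re[c\,m_\rho(j\omega)]\ge\frac12$ for all $\rho\in[\rho_1,\rho_2]$.
Then $\varepsilon>0$, and the supremum of $\|H(j\omega)\|$ over all
admissible systems equals $\omega/\varepsilon$. The supremum over
two-bus systems is the same.
\end{theorem}

\begin{proof}
Let $Y\subset\C\setminus\{0\}$ be compact, and suppose that
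\begin{equation}\label{eq:Y}
-m(j\omega)\notin\conv(\{0\}\cup\{1/y:y\in Y\})\quad\forall m\in\cM .
\end{equation}
Separation gives $c$ with $\Re[c(m(j\omega)+k/y)]>0$ for all
$m\in\cM$, $y\in Y$, and $k\in\{0,1\}$. Scale $c$ so that
$\min_m\Re[c\,m(j\omega)]=\frac12$. Then $c$ is feasible, and
$\Re(c/y)>-\frac12$, that is,
\begin{equation}\label{eq:Yc}
|c+y|>|c|\quad\text{for all }y\in Y .
\end{equation}
By~\eqref{eq:excl}, this applies to $Y=\{y_g:g\in\cG\}$. Hence
$\varepsilon>0$.

For the upper bound, let $\theta'=\Gamma^{1/2}\theta$,
$p'=\Gamma^{-1/2}p$, and $d'=\Gamma^{-1/2}d$. For feasible $c$,
Lemma~\ref{lem:line} gives $2\Re(c\,p'^*\theta')\ge E\ge\|p'\|^2$, so
$\|p'-c\theta'\|\le|c|\,\|\theta'\|$. By~\eqref{eq:active},
\[
-d_n'=(c+y_{g_n'})\theta_n'+(p_n'-c\theta_n').
\]
Therefore $\|d'\|\ge\min_g(|c+y_g|-|c|)\,\|\theta'\|$ for every
feasible $c$, and $\|H(j\omega)\|\le\omega/\varepsilon$.

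For the lower bound, let $\varepsilon'>\varepsilon$, and let $Y$ be the
union of the closed discs of radius $\varepsilon'$ about the $y_g$. If
$0\in Y$, some type has $|g(j\omega)|\ge\omega/\varepsilon'$. For two
buses of that type, $g(j\omega)$ is an eigenvalue of $H(j\omega)$, so
$\|H(j\omega)\|\ge\omega/\varepsilon'$.

If $0\notin Y$, then \eqref{eq:Y} fails, because \eqref{eq:Yc} would
give $|c+y_g|-|c|>\varepsilon'$ for all $g$. By (P), there are
$m\in\cM$, points $y_1,y_2\in Y$, and weights~\eqref{eq:t} with
$m(j\omega)+t_1/y_1+t_2/y_2=0$. Form the two-bus system from $m$, these
weights, and types whose discs contain $y_1$ and $y_2$. At $j\omega$,
\[
\det(\diag\{y_i\}+N')=y_1y_2\,(m+t_1/y_1+t_2/y_2)/m=0 .
\]
Thus $j\omega H^{-1}=j\omega G'^{-1}+N'$ is within $\varepsilon'$ of a
singular matrix, and again $\|H(j\omega)\|\ge\omega/\varepsilon'$. Let
$\varepsilon'\downarrow\varepsilon$.
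\end{proof}

\subsection{Using Slow Coherence}\label{sec:slow}
Types that fail the test only on slow time scales can still be stable
on a particular, well-connected network. The two-part theorem
of~\cite{sg} captures this effect, and it also extends to nonuniform
ratios. Let $S_\delta=\{s\in\Cp:|s|<\delta\}$, let $\lambda_2$ be the
second-smallest eigenvalue of $L'=\Gamma^{-1/2}L\Gamma^{-1/2}$, and
define
\begin{gather*}
\bar g\coloneqq\frac{\sum_n\gamma_n}{\sum_n\gamma_n/g_n'},\qquad
\zeta(s)\coloneqq\frac{\Lambda(s)^2}{\min_{m\in\cM}|m(s)|},\\
\Lambda(s)\coloneqq\max_{\rho\in[\rho_1,\rho_2]}|m_\rho(s)|
+\tfrac12(\rho_2-\rho_1)|z_{\rho_2}(s)| .
\end{gather*}

\begin{theorem}[\textbf{Slow coherence}]\label{thm:slow}
An admissible system with $\cG=\{g_n'\}_{n\in\cN}$ is internally stable
if there are $\delta,M_1,M_2>0$ such that:
\begin{enumerate}
\item on $S_\delta$, we have $|\bar g|\le M_1$, $|1/g_n'|\le M_2$ for
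all $n$, and $|s|\,\zeta(s)(M_2+M_1M_2^2)<\lambda_2$;
\item no $g_n'$ has a pole in $\Cp\setminus S_\delta$, and at each
boundary point of that set \eqref{eq:half} holds for some $\phi$ and
all $g$, $\rho$, $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each function $1+\hat g/(sm)$ is analytic on $\Cp\setminus S_\delta$,
tends to $1$ at infinity, and avoids $(-\infty,0]$ on the boundary. By
the argument principle it has no zero in that set, so
Lemma~\ref{lem:locus} excludes modes there. The bounds $M_1$ and $M_2$
give $a_n(0)\ne0$ and $\sum_n1/g_n(0)\ne0$, so $\Delta(0)\ne0$.

Let $s\in S_\delta\setminus\{0\}$, and consider a solution with $d=0$.
Use the norm $\|x\|_\Gamma^2=x^*\Gamma x$, and write
$\theta=\theta_0\one+\tilde\theta$ with $\one^\top\Gamma\tilde\theta=0$.
The vector $y=\Gamma^{-1}p$ has entries $y_n=-s\theta_n/g_n'$. From
$\sum_np_n=0$ and the Cauchy--Schwarz inequality, we get
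$\|\theta_0\one\|_\Gamma\le M_1M_2\|\tilde\theta\|_\Gamma$. Hence
\[
\|y\|_\Gamma\le|s|(M_2+M_1M_2^2)\|\tilde\theta\|_\Gamma .
\]
On the other hand, \eqref{eq:kron}, \eqref{eq:line2}, \eqref{eq:vbound},
and \eqref{eq:energy} give
\begin{align*}
\lambda_2\|\tilde\theta\|_\Gamma^2
&\le\sum\nolimits_e|\theta_e|^2/\ell_e\le\Lambda^2E\\
&\le\zeta\,|p^*\tilde\theta|
\le\zeta\,\|y\|_\Gamma\|\tilde\theta\|_\Gamma .
\end{align*}
By hypothesis 1), $\tilde\theta=0$. Then $\theta=0$, so $s$ is not a
mode.
\end{proof}

For $\rho_1=\rho_2$ we have $\zeta=1/|\mu|$, which recovers the
constant in~\cite{sg,min}. The synchronous dynamics in~\cite{sg} use
equal weights, and they agree with $\bar g$ when the $\gamma_n$ are
equal. Our weights arise because the kernel of $L'$ is spanned by
$\Gamma^{1/2}\one$.

\subsection{When Uniform Ratios Suffice}\label{sec:uni}
The case study in~\cite{sg} treats a nonuniform network by applying the
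uniform test at the two extreme ratios. The next result shows that
even testing every intermediate ratio is not enough in general.

\begin{proposition}\label{prop:uniform}\leavevmode
\begin{enumerate}
\item If $0<\omega^2\le\omega_0^2(1-\rho_1\rho_2)$, then
Condition~\ref{c:2} holds at $\omega$ if and only if it holds there for
each single $\rho\in[\rho_1,\rho_2]$, with $\phi$ depending on $\rho$.
\item If $\rho_2>3\rho_1$, there is a stable type $g$ for which every
admissible system with a uniform ratio in $[\rho_1,\rho_2]$ is
frequency stable, but a two-bus system has a mode with $\Re s>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $w=\omega/\omega_0$, $a=1-w^2\ge\rho_1\rho_2$, and
$\psi(r)=r+a/r$, so that $m_r(j\omega)=r(\psi(r)+2jw)$. For
$m=m_\rho+u\in\cM$, \eqref{eq:M} gives
\[
\psi(\rho)\le\psi(\rho)+\frac u\rho
\le\rho_1+\rho_2+\frac{a-\rho_1\rho_2}{\rho}\le\psi(\rho_1).
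\]
Thus $\psi(\rho)+u/\rho=\psi(r)$ for some $r\in[\rho_1,\rho]$, and
$m(j\omega)=(\rho/r)m_r(j\omega)$. If $(m,\hat g)$
violates~\eqref{eq:excl}, so does $(m_r,(r/\rho)\hat g)$. The converse
is immediate.

2) Choose $w>0$ with
$w^2(\rho_2-3\rho_1)>(1+\rho_1^2)(\rho_1+\rho_2)$. Set $\nu=w\omega_0$,
$F(s)=2\nu s/(s+\nu)^2$, and
\[
g(s)=\epsilon-\beta\,s\,m_{\rho_1}(s)F(s)^3,
\]
where $\epsilon,\beta>0$ and $\beta+\epsilon/(2\rho_1\omega_0)<1$. This
type is proper and satisfies Condition~\ref{c:1}. At $s=jx\omega_0$ we
have $|F|\le1$, and
$|m_\rho|^2=(\rho^2+(x+1)^2)(\rho^2+(x-1)^2)$ is increasing in $\rho$
and at least $4\rho^2$. Hence, on the imaginary axis,
\[
\Re\frac{g}{s\,m_\rho}\ge
-\frac{2\rho\epsilon}{\omega_0|m_\rho|^2}-\beta>-1 .
\]
Theorem~\ref{thm:main} with $e^{j\phi}=|m_\rho|/m_\rho$ certifies every
uniform ratio.

Now take $m=(1-\tau)m_{\rho_1}+\tau m_{\rho_2}$. In the limiting case
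$\epsilon=0$, $\beta=1$, the equation $sm+g=0$ reads
$1+\tau(m_{\rho_2}/m_{\rho_1}-1)=F^3$ near $j\nu$. Since $F(j\nu)=1$
and $F'(j\nu)=-1/\nu$, it has a simple root $j\nu$ at $\tau=0$, with
$ds/d\tau=\frac\nu3(1-m_{\rho_2}/m_{\rho_1})$. The real part of this
derivative is
\[
\frac{\nu(\rho_2-\rho_1)}{3|m_{\rho_1}|^2}
\big[w^2(\rho_2-3\rho_1)-(1+\rho_1^2)(\rho_1+\rho_2)\big]>0 .
\]
For small $\tau>0$ the root has positive real part. This persists for
permitted values of $(\epsilon,\beta)$ near $(0,1)$, and
Lemma~\ref{lem:locus} applies.
\end{proof}

For the ratios in~\cite{sg}, part 1) covers all frequencies up to
$59.7$~Hz in a $60$~Hz system. At any frequency, \eqref{eq:half} holds
with $\phi=-\pi/2$ provided that
\begin{equation}\label{eq:hf}
\Re g(j\omega)<2\rho_1\omega^2/\omega_0\quad\text{for all }g\in\cG .
\end{equation}
Suppose \eqref{eq:hf} holds at all positive frequencies not covered by
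part~1). Applying Theorem~\ref{thm:main} to each single ratio then
shows that two-bus systems with one line decide stability. For such
types, our conditions remain necessary even if regulated passive buses
are excluded.

\section{Application to Droop Control and Damper Windings}
\label{sec:app}
This section turns Theorem~\ref{thm:main} into explicit specifications
for the bus models of~\cite{sg}.

\subsection{Conventional Droop Control}
\begin{corollary}\label{cor:droop}
Let every type have the form $k\omega_0/(1+Ts)$, with its own
$T\ge0$ and $0<k<2\rho_1$. Then every admissible system is internally
stable. For $\rho_1<1$, the constant $2\rho_1$ is the largest possible.
\end{corollary}

\begin{proof}
Condition~\ref{c:1} is clear. Let $K$ be the largest $k$, and let
$w=\omega/\omega_0$. Every $\hat g(j\omega)/\omega_0$ lies in the disc
$|x|^2\le K\Re x$. If $-jw\,m(j\omega)$ lies in this disc, with
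$m=m_\rho+u$ and $u\ge0$, then
\begin{equation}\label{eq:disc}
2\rho K\ge|m(j\omega)|^2=(w^2+\rho^2-1-u)^2+4\rho^2(1+u).
\end{equation}
This forces $K\ge2\rho(1+u)$, so \eqref{eq:excl} holds. For
$k=2\rho_1$ and $T=\rho_1/(\omega_0(1-\rho_1^2))$, substitution shows
that $sm_{\rho_1}+g$ vanishes at $s=j\omega_0\sqrt{1-\rho_1^2}$.
\end{proof}

\subsection{Damper Windings and Their Emulation}
In~\cite{sg}, damper windings and proportional-derivative (PD) droop
both contribute a factor $1+\xi s$, which offsets the phase lag of the
lines (see also~\cite{gross}). The following specification requires no
upper bound on the $R/X$ ratio.

\begin{corollary}\label{cor:damper}
Let $\xi>1/\omega_0$ and $\omega_\star=(\omega_0^2-\xi^{-2})^{1/2}$.
Suppose that every type satisfies Condition~\ref{c:1}.1 and has, at the
origin, a positive value or a simple pole with positive residue. If
\begin{equation}\label{eq:lf}
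\Re[(1-j\xi\omega)g(j\omega)]\ge0\quad\text{for all }g\in\cG
\end{equation}
when $0<\omega<\omega_\star$, and \eqref{eq:hf} holds when
$\omega\ge\omega_\star$, then every admissible system is frequency
stable, for every $\rho_2\ge\rho_1$.
\end{corollary}

\begin{proof}
For $\omega<\omega_\star$, take $\phi=\arg(\xi\omega+j)$. Then
\[
\Re[(\xi\omega+j)m_\rho(j\omega)]
=\xi\omega\Big[\Big(\rho-\frac1{\xi\omega_0}\Big)^2
+\frac{\omega_\star^2-\omega^2}{\omega_0^2}\Big]>0,
\]
and the bus term in~\eqref{eq:half} is nonnegative by~\eqref{eq:lf}.
With~\eqref{eq:hf}, this gives Condition~\ref{c:2}. If
$g=r/s+g_0+O(s)$, then \eqref{eq:lf} implies $g_0\ge\xi r$. As
$\omega\to0$, $\Re[g(j\omega)m_{\rho_1}(j\omega)^*]$ tends to
$(1+\rho_1^2)g_0-2\rho_1r/\omega_0>0$. This gives
Condition~\ref{c:1}.2.
\end{proof}

\subsection{Case Study}
The PD converter and the generator studied in~\cite{sg} have the
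normalized dynamics
\[
g_{\rm C}=\gamma_{\rm C}\frac{0.05\,\omega_0(1+0.005s)}{1+3s},\quad
g_{\rm G}=\gamma_{\rm G}\frac{\omega_0(1+0.0131s)}{7.4s+20/(1+3s)},
\]
with $\omega_0=120\pi$. Both are stable and positive at the origin.
Take $\xi=0.005$ and $\rho_1=0.02$. Then $\omega_\star>319$ and
$2\rho_1\omega_\star^2/\omega_0^2>0.0287$.

The converter satisfies~\eqref{eq:lf} because $1/(1+3s)$ is positive
real. For the generator, write the denominator at $j\omega$ as $D+jJ$,
where $D=20/(1+9\omega^2)$ and $J=\omega(7.4-3D)$. The left side
of~\eqref{eq:lf} has the sign of
\[
(1+0.005\cdot0.0131\,\omega^2)D+0.0081\,\omega J .
\]
This is positive, since $J>0$ for $\omega\ge1$, while $D>2$ and
$|J|<60$ for $\omega<1$. For $\omega\ge\omega_\star$,
\begin{align*}
\frac{\Re g_{\rm C}}{\omega_0}
&\le0.05\gamma_{\rm C}\Big(\frac{0.005}{3}+\frac1{9\omega^2}\Big)
<8.4\cdot10^{-5}\gamma_{\rm C},\\
\frac{\Re g_{\rm G}}{\omega_0}
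&\le\gamma_{\rm G}\Big(\frac{0.0131}{7.4-3D}+\frac D{J^2}\Big)
<1.78\cdot10^{-3}\gamma_{\rm G}.
\end{align*}
Corollary~\ref{cor:damper} therefore applies with
$\gamma_{\rm C}=340$ and $\gamma_{\rm G}=16$. Suppose each unit is
attached to a passive bus through its own inductance, of at least
$0.003$~p.u.\ for a converter and $0.0625$~p.u.\ for a generator, on
the base of that unit. Then, within this model, any number of these
units is stable on any network whose $R/X$ ratios are all at least
$0.02$.

\section{Voltage Magnitude Dynamics}\label{sec:volt}
We now keep the lines~\eqref{eq:line} and replace the bus models. Let
$\cN$ and $\cV$ be nonempty sets of buses, which may overlap in any
way, and let
\begin{equation}\label{eq:vbus}
\begin{aligned}
s\theta_n&=-g_n(s)p_n\ \text{ on }\cN,&\quad p_n&=0\ \text{ elsewhere},\\
v_n&=-h_n(s)q_n\ \text{ on }\cV,&\quad q_n&=0\ \text{ elsewhere}.
\end{aligned}
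\end{equation}
A bus in both sets is grid-forming. A bus only in $\cN$ operates at
unity power factor, and a bus only in $\cV$ is a reactive compensator.

Let $\cH$ be a finite set of real rational proper voltage types. In
this section, $\cG$ and $\cH$ both contain $0$, which represents a
fixed angle or magnitude. We set $\hat\cH=\conv\cH$. A system is
admissible if Definition~\ref{def:adm} holds for $(\cN,g_n,\cG)$ and
also for $(\cV,h_n,\cH)$, the latter with the Laplacian reduced to
$\cV$ and its own matrix $\Gamma$. We consider only points $s\ne0$
that are not poles of any type. Such a point is a mode if
\eqref{eq:line} and \eqref{eq:vbus} have a nonzero solution.

The argument compresses the coupled active and reactive power
equations to a $2\times2$ matrix, as in the quadratic numerical range
of~\cite{qnr}. The following lemma makes the off-diagonal terms of
that matrix realizable by a small network.

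\begin{lemma}\label{lem:real}
Let $z_1,z_2,\alpha_1,\alpha_2\in\C$ with $|\alpha_1|+|\alpha_2|\le1$.
There are $x_1,x_2\in\R$ with $|x_1|+|x_2|\le1$ and
\[
(\alpha_1z_1+\alpha_2z_2)(\alpha_1^*z_1+\alpha_2^*z_2)
=(x_1z_1+x_2z_2)^2 .
\]
\end{lemma}

\begin{theorem}[\textbf{Modes with voltage dynamics}]\label{thm:volt}
Let $s\ne0$ not be a pole of any type. Then $s$ is a mode of an
admissible system \eqref{eq:line}, \eqref{eq:vbus} if and only if
\begin{equation}\label{eq:qnr}
\big(1+\hat g/s\big)\big(1+\hat h\big)
+(x_1z_{\rho_1}+x_2z_{\rho_2})^2=0
\end{equation}
holds at $s$ for some $\hat g\in\hat\cG$, $\hat h\in\hat\cH$, and real
$x_1,x_2$ with $|x_1|+|x_2|\le1$. Every such mode occurs in a ring of
at most four buses.
\end{theorem}

\begin{proof}
Take a nonzero solution, and let $E_p=\sum_e\ell_e|p_e|^2$ and
$E_q=\sum_e\ell_e|q_e|^2$. They do not both vanish, since otherwise
$\theta$ and $v$ would be constant, and zero by~\eqref{eq:vbus}. The
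proof of~\eqref{eq:thomson} uses only $L\preceq\Gamma$ and $p_n=0$ off
$\cN$. It therefore applies here, and also to $q$ and $\cV$. With
\eqref{eq:tel} and \eqref{eq:line}, it gives $\hat g\in\hat\cG$ and
$\hat h\in\hat\cH$ such that
\begin{align*}
E_p(1+\hat g/s)&=\sum\nolimits_e\ell_ez_{\rho_e}p_e^*q_e,\\
E_q(1+\hat h)&=-\sum\nolimits_e\ell_ez_{\rho_e}q_e^*p_e .
\end{align*}
If $E_pE_q=0$, both right sides vanish, and \eqref{eq:qnr} holds with
$x_1=x_2=0$. Otherwise, write
$z_{\rho_e}=\tau_{e1}z_{\rho_1}+\tau_{e2}z_{\rho_2}$ as a convex
combination, and set
$\alpha_i=\sum_e\ell_e\tau_{ei}p_e^*q_e/\sqrt{E_pE_q}$. The
Cauchy--Schwarz inequality gives $|\alpha_1|+|\alpha_2|\le1$.
Multiplying the two equations and applying Lemma~\ref{lem:real}
yields~\eqref{eq:qnr}.

Conversely, assume~\eqref{eq:qnr}. The polynomial
$\chi=x_1z_{\rho_1}+x_2z_{\rho_2}$ lies in
$\conv\{\pm z_{\rho_1},\pm z_{\rho_2}\}$. Hence
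$\chi=\lambda z_{\rho'}-(1-\lambda)z_{\rho''}$ for some
$\lambda\in[0,1]$ and $\rho',\rho''\in[\rho_1,\rho_2]$. Form a ring
$1,2,3,4$ with $\cN=\{1,3\}$ and $\cV=\{2,4\}$. Give lines $23$ and
$41$ the parameters $(\ell,\rho)=(2\lambda,\rho')$, and lines $12$ and
$34$ the parameters $(2-2\lambda,\rho'')$. Contract any line of zero
inductance.

The effective inductance between opposite buses is one. By (P), or by
using the type $0$ if $\hat g(s)=0$, we can choose admissible bus
dynamics as in the two-bus system so that $g_1(s)+g_3(s)=\hat g(s)$.
Likewise, we can arrange $h_2(s)+h_4(s)=\hat h(s)$.

Send active power $P/2$ along each of the two paths from $1$ to $3$,
and reactive power $Q/2$ along each path from $2$ to $4$. The two flows
are aligned on lines $23$ and $41$, and opposed on the other two. By
\eqref{eq:line}, both paths give $\theta_1-\theta_3=P-\chi Q$, and both
give $v_2-v_4=Q+\chi P$. Thus $\theta$ and $v$ are well defined up to
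constants. These constants can be chosen to satisfy~\eqref{eq:vbus}
exactly when
\[
\begin{bmatrix}1+\hat g/s&-\chi\\ \chi&1+\hat h\end{bmatrix}
\begin{bmatrix}P\\Q\end{bmatrix}=0 .
\]
By~\eqref{eq:qnr}, this has a nonzero solution.
\end{proof}

\begin{corollary}\label{cor:volt}
Consider the admissible systems \eqref{eq:line}, \eqref{eq:vbus}.
\begin{enumerate}
\item Let $\rho_1=\rho_2=\rho$, and let no type have a pole in
$\Cp\setminus\{0\}$. No system has a mode in that set if and only if
$(1+\hat g/s)(1+\hat h)+\eta z_\rho^2$ has no zero there for any
$\hat g\in\hat\cG$, $\hat h\in\hat\cH$, and $\eta\in[0,1]$.
\item Let $\rho_1<\rho_2$. For any $g\in\cG$ and $h\in\cH$, some ring
built from these two types has a mode with $\Re s>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1) is \eqref{eq:qnr} with $\eta=(x_1+x_2)^2$. For 2), let
$\frac12<\lambda<\rho_2/(\rho_1+\rho_2)$. Then
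$\chi=\lambda z_{\rho_1}-(1-\lambda)z_{\rho_2}$ has positive slope and
$\chi(0)<0$, so the zeros of $1+\chi^2$ have positive real part. Choose
$\lambda$ so that they are not poles of any type. By Rouch\'e's
theorem, \eqref{eq:qnr} has nearby zeros for $\hat g=\epsilon g$,
$\hat h=\epsilon h$, and small $\epsilon>0$. The ring with all weights
equal to $\epsilon/2$ realizes them.
\end{proof}

As an example of part 1), take the droop types of
Corollary~\ref{cor:droop} and constant voltage droops $h\ge0$ of any
size. The equation becomes $s(1+\eta'z_\rho^2)+\hat g=0$ with
$\eta'\in[0,1]$. If $\hat g=0$, it has no root in $\Cp\setminus\{0\}$.
If $\hat g\ne0$ and $\eta'=0$, the same holds because $\Re\hat g>0$ on
$\Cp$. Otherwise, divide by $\eta'$ and apply~\eqref{eq:disc} with
$1+u=1/\eta'$ and $K/\eta'$ in place of $K$. Lemma~\ref{lem:nyq} then
excludes roots in $\Cp$. The droop limit $2\rho$ thus survives static
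voltage droop of any slope.

Part 2) shows that Theorem~\ref{thm:main} needs some assumption on the
voltage at active buses. If units without voltage control may be
placed anywhere, no bus-level certificate can cover all networks with
nonuniform ratios.

\section{Conclusion}
For buses with constant voltage magnitude, we obtained bus-level
conditions that are necessary and sufficient for frequency stability
of all networks with $R/X$ ratios in an interval and
$L\preceq\Gamma$. Two-bus systems determine both stability and the
worst-case gain. With independently placed voltage dynamics, four-bus
rings determine the modes away from the origin and the device poles.

Necessity refers to the whole admissible class. A particular network,
or the subclass with $\gamma_n=2L_{nn}$, may be stable when the
conditions fail. The model is linearized at zero power flow, and it
omits line charging and cross-coupling between the frequency and
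voltage controls of a unit. An exact criterion for the class in which
every active bus also has dynamic voltage control is not obtained here.

\appendix[Proof of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Inequality~\eqref{eq:thomson} is a form of Thomson's principle. Let $S$
be its left side, set $x_n=p_n/\gamma_n$ on $\cN$, and extend $x$ by
the minimizer in~\eqref{eq:kron}. By~\eqref{eq:tel} and the
Cauchy--Schwarz inequality,
\[
S^2=\Big|\sum\nolimits_ep_e^*x_e\Big|^2\le E\,x^*Lx
\le E\,x^*\Gamma x=ES .
\]

Next, let $V=\sum_e|v_e|^2/\ell_e$ and $U=V+\sum_n\kappa_n|v_n|^2$,
where the last sum is over passive buses with finite $\kappa_n$. At
every bus $p_n=0$ or $v_n=0$, so \eqref{eq:tel} gives
\begin{equation}\label{eq:orth}
\sum\nolimits_ev_e^*p_e=0 .
\end{equation}
It also gives $\sum_ev_e^*q_e=V-U$. Substituting
$q_e=v_e/\ell_e-z_{\rho_e}p_e$ yields $\sum_ez_{\rho_e}v_e^*p_e=U$. If
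$E=0$, then $U=V=0$, and all claims hold.

Let $E>0$, and let $\rho$ and $\sigma^2$ be the mean and variance of
the $\rho_e$ under the weights $\ell_e|p_e|^2/E$. Since
$z_{\rho_e}=z_\rho+(\rho_e-\rho)$, \eqref{eq:orth} gives
\begin{equation}\label{eq:U}
U=\sum\nolimits_e(\rho_e-\rho)v_e^*p_e .
\end{equation}
Hence $U^2\le VE\sigma^2\le UE\sigma^2$, so $0\le V\le U\le E\sigma^2$.
As $\sigma^2\le(\rho-\rho_1)(\rho_2-\rho)\le(\rho_2-\rho_1)^2/4$, this
proves~\eqref{eq:vbound}.

The number $U$ and the coefficients in~\eqref{eq:U} are real.
Conjugating \eqref{eq:orth} and \eqref{eq:U} therefore gives
$\sum_ez_{\rho_e}p_e^*v_e=U$. By \eqref{eq:tel} and \eqref{eq:line2},
\[
\sum_{n\in\cN}p_n^*\theta_n
=\sum_e\ell_em_{\rho_e}|p_e|^2-U
=E\Big(m_\rho+\sigma^2-\frac UE\Big).
\]
Since $0\le\sigma^2-U/E\le\sigma^2$, the last factor belongs to $\cM$
by~\eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
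Given the active angles, \eqref{eq:line} and \eqref{eq:passive} form a
square linear system for the line flows and the passive angles and
magnitudes. Its coefficients are polynomial in $s$. Let $s\in\Omega$,
and suppose $\theta=0$ on $\cN$ or $p=0$ on $\cN$. Then $E=0$
by~\eqref{eq:energy}, and \eqref{eq:vbound} and \eqref{eq:line} give
$v_e=q_e=\theta_e=0$. By connectedness, $v=0$ and $\theta$ is constant.
Thus the square system is nonsingular on $\Omega$, the matrix $N$ is
rational and analytic there, and its kernel is spanned by $\one$.
Equations \eqref{eq:thomson} and \eqref{eq:energy} give
$\|\Gamma^{-1/2}N\Gamma^{-1/2}\|\le1/\min_m|m(s)|$, so $N$ is strictly
proper.

The injections sum to zero, so also $\one^\top N=0$. The adjugate of
$N$ is therefore $c(s)\one\one^\top$ with $c(s)\ne0$. Expanding the
determinant in the diagonal entries $sb_n$ and using $\det N\equiv0$,
\[
\det(sB+AN)=s\,c(s)\sum\nolimits_nb_n\prod\nolimits_{k\ne n}a_k+O(s^2).
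\]
This gives~\eqref{eq:D0} with $c_0=c(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locus}]
Clearly 2) implies 1). Assume 1), and suppose $s$ is not a pole of any
type. There is a solution with $\theta\ne0$ and $\theta_n=-g_np_n/s$.
Thus $p\ne0$ and $E>0$. By~\eqref{eq:energy},
\[
s\,m(s)+\sum_{n\in\cN}\frac{|p_n|^2}{\gamma_nE}\,g_n'(s)=0 .
\]
The weights sum to at most one by~\eqref{eq:thomson}, which proves 3).

Assume 3). If $s$ is a pole of a type $g=a/b$, two buses of that type
have $\Delta=sb^2+(t_1+t_2)ab/m$, which vanishes at $s$. Otherwise
$\hat g(s)=-s\,m(s)\ne0$. By (P),
$\hat g(s)=t_1g^{(1)}(s)+t_2g^{(2)}(s)$ with weights~\eqref{eq:t}, and
\eqref{eq:two} vanishes at $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nyq}]
The function $1+f$ has no zero on the imaginary axis. Its principal
argument $\Arg(1+f(j\omega))\in(-\pi,\pi)$ is continuous for $\omega>0$
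and tends to $0$ as $\omega\to\infty$. As $\omega\downarrow0$, it has a
limit $\Phi\in[-\pi,\pi]$ with
$e^{j\Phi}=\operatorname{sign}(C)e^{-jk\pi/2}$.

Traverse the boundary of the right half-plane counterclockwise, passing
to the right of the origin. In the limit, each half of the axis
contributes $\Phi$ to the change of argument, and the indentation
contributes $k\pi$. The number of zeros with positive real part is
therefore $\Phi/\pi+k/2$. It vanishes exactly when $\Phi=-k\pi/2$. This
holds if and only if $k\le2$, $C>0$, and the argument is negative for
all small $\omega>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Suppose first that $z_i=r_iz$ with real $r_i$, and that
$|r_1|\ge|r_2|$ after relabeling. The product is
$z^2|\alpha_1r_1+\alpha_2r_2|^2$, which equals $(x_1z_1)^2$ for some
$x_1\in[0,1]$.

Otherwise $z_1,z_2$ are a basis of $\C$ over $\R$, so a square root of
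the product equals $x_1z_1+x_2z_2$ with real $x_i$. Consider the real
quadratic form
\[
R(y_1,y_2)=(x_1y_1+x_2y_2)^2-|\alpha_1y_1+\alpha_2y_2|^2,
\quad y\in\R^2 .
\]
As a polynomial it vanishes at $(z_1,z_2)$, and $z_1/z_2$ is not real.
Hence $R$ is zero or definite. It is not positive definite, because its
first term vanishes at some nonzero $y\in\R^2$. Thus $R\le0$. Taking
$y_i=\operatorname{sign}x_i$ gives
$|x_1|+|x_2|\le|\alpha_1|+|\alpha_2|\le1$.
\end{proof}

\end{document}
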